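\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\by}{\mathbf{y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vt}{\vartheta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One more bit validates estimation summaries\\ for ABC choice between regular analytic models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Bayesian computation (ABC) often compares models through the concatenation of the summaries used to estimate each of them. Robert, Marin and Pillai (2011) showed that this can fail even for sufficient summaries, and left the insufficient case open. We treat that case for two regular real-analytic models of iid data, with compact convex polytopes as parameter sets, each summarised by its maximum likelihood estimator or its posterior mean. We append one binary statistic, which only has to classify correctly the distributions far from the intersection of the models. At all tolerances up to $1/n$, the ABC and exact log-Bayes factors, truncated at $\pm K\log n$, then differ by at most $n^{-\gamma}$ with probability tending to one. This holds for every $K$ and any order of contact between the models, uniformly over true distributions in either model, away from common distributions on the boundary.

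When each model fits the other in a unique and nondegenerate way, the bit is needed only near \emph{blind pairs}: distinct distributions, one in each model, that are each other's best fit. Their total fixed point index is one minus the Euler characteristic of the intersection of the models.

\medskip\noindent\textbf{Keywords}: likelihood-free methods, Bayes factor, sufficiency, non-nested models, resolution of singularities, fixed point index.
\end{abstract}

\section{Introduction}

ABC methods replace the likelihood with a comparison between observed and simulated summary statistics. For estimation, the choice of these statistics is well understood. One statistic per parameter is enough, and the posterior mean is the natural target (Fearnhead and Prangle, 2012; Li and Fearnhead, 2018). When several models are in competition, it is tempting to concatenate their summaries and to count how often each model is accepted.

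Grelaud et al.\ (2009) justified this practice for Gibbs random fields. Robert, Marin and Pillai (2011) then showed that it is unsafe in general; see also Robert et al.\ (2011) and Didelot et al.\ (2011). Even when the summary is sufficient within each model, the exact and the ABC Bayes factors differ by a ratio $g_1(\by)/g_2(\by)$ of conditional densities, which behaves like the likelihood ratio of a full sample. They saw no usable way to correct for this ratio, and they expected matters to be worse outside exponential families, where the summaries are not sufficient.

The closest subsequent work is that of Marin et al.\ (2014), who characterise the consistency of a summary-based Bayes factor through the limiting means of the summary, and who advise against using estimators for testing. Their result concerns the model eventually selected, and does not say that the ABC Bayes factor is close to the exact one. Prangle et al.\ (2014) obtain sufficiency for model choice by taking the posterior model probabilities themselves as the ideal summary, while Pudlo et al.\ (2016) turn to classification. None of these works determines how much of the Bayes factor is already contained in the estimation summaries.

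In this paper, we show that they contain all of it but one bit, as long as the Bayes factor is at most polynomial in the sample size $n$. The setting is that of two regular analytic models for iid data, one of which is correct, summarised by maximum likelihood estimators or posterior means. There are three results.
\begin{itemize}
\item With a crude classifier appended, ABC at tolerance $1/n$ or less recovers the truncated log-Bayes factor, hence the posterior probabilities. The convergence is uniform away from common distributions on the boundary (Theorem \ref{thm:main}). Where the models are close and the choice is difficult, the classifier may be useless, and the two estimators do all the work.
\item If the best fits across models are unique and nondegenerate, the classifier can be dropped away from blind pairs. At a blind pair, for the tolerances specified in Theorem \ref{thm:blind}, the order of the ABC Bayes factor does not depend on which model is true.
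\item Under the same condition, the blind pairs have total index $1-\chi$, where $\chi$ is the Euler characteristic of the set of common distributions (Theorem \ref{thm:index}). The Gibbs random field exception has $\chi=1$, and the counterexamples of Robert, Marin and Pillai have $\chi=0$.
\end{itemize}

The first result is to be expected for nested models, since the estimator in the larger model is asymptotically sufficient for both. In general, first-order theory points the other way. When two models are tangent, as are the AR(1) and MA(1) models at white noise, their estimators are asymptotically equivalent, and the direction that separates the models is not spanned by their scores at the contact point. We recover the likelihood ratio from the small difference between the estimators, through a form of Euler's identity for homogeneous functions.

Some ingredients have a history. The limit of an estimator under a rival model appears in Cox (1961) and in the theory of encompassing (Mizon and Richard, 1986), where fixed points of the composed limits were considered by Gouri\'eroux and Monfort (1995). Resolution of singularities was brought to Bayesian asymptotics by Watanabe (2009), who applies it to one singular model. We apply it to the contact between two regular ones.

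Section \ref{sec:setting} sets out the assumptions and Section \ref{sec:euler} proves the Euler identity. Sections \ref{sec:main}, \ref{sec:blind} and \ref{sec:index} establish the three theorems. Section \ref{sec:examples} gives illustrations, including the sharpness of the exponent in the tolerance, and Section \ref{sec:end} concludes.

\section{ABC model choice with estimation summaries}\label{sec:setting}

The data $\by=(y_1,\ldots,y_n)$ are iid. Model $j\in\{1,2\}$ is the set $\M_j$ of laws $P_{j,\theta}$, where $\theta$ ranges over a compact convex polytope $\Theta_j\subset\mathbb R^{d_j}$ with nonempty interior, $d_j\ge1$. Its prior density $\pi_j$ is positive and Lipschitz, its marginal likelihood is $w_j(\by)$, and the exact Bayes factor is $B=w_1/w_2$. We put $\M=\M_1\cup\M_2$ and $\Theta=\Theta_1\times\Theta_2$.

The ABC model choice sampler (ABC-MC) draws $j$ uniformly, $\theta$ from $\pi_j$ and $\by'$ from $P_{j,\theta}^n$. It accepts when the summary $S(\by')$ is within Euclidean distance $\epsilon$ of $S(\by)$. With unlimited simulation, it returns
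$$
B^\epsilon(\by)=\frac{\mathbb P\{|S(\by')-S(\by)|\le\epsilon\mid j=1\}}{\mathbb P\{|S(\by')-S(\by)|\le\epsilon\mid j=2\}}\,.
$$
The limit $B^0$ as $\epsilon\downarrow0$ exists almost surely and is the Bayes factor based on $S(\by)$ alone.

Let $\hat\theta_j$ be a measurable maximum likelihood estimator over $\Theta_j$. The summary $\eta_j$ of model $j$ is either $\hat\theta_j$ or the posterior mean in that model. We write $\eta=(\eta_1,\eta_2)$ and $\hat\vt=(\hat\theta_1,\hat\theta_2)$. Two assumptions hold throughout.

\begin{itemize}
\item[(A1)] \emph{Analyticity.} With respect to a common measure, $P_{j,\theta}$ has density $\exp\ip{a_j(\theta)}{\phi(y)}$. Here $\phi$ is a measurable map into a separable real Hilbert space $\Hs$, and $a_j$ is a real-analytic map from a neighbourhood of $\Theta_j$ into $\Hs$. Every moment of $\|\phi\|$ is bounded over $\M$.
\item[(A2)] \emph{Regularity.} For some $c>0$, $\KL(P_{j,\theta},P_{j,\theta'})\ge c|\theta-\theta'|^2$ for all $j,\theta,\theta'$.
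\end{itemize}

Assumption (A1) does not confine us to exponential families. Suppose that the log-densities extend holomorphically in $\theta$ to fixed bounded complex neighbourhoods of the $\Theta_j$, with an envelope whose moments are bounded over $\M$. Then (A1) holds: take for $\phi(y)$ the pair of log-likelihood functions, in the sum of the two Bergman spaces, and let $a_j(\theta)$ represent evaluation at $\theta$. Logistic and Student location families are examples. Assumption (A2) says that each model is identifiable with nonsingular Fisher information. Nothing is assumed about the way the models meet.

After projecting on a closed subspace of $\Hs$, we may assume that $\ip{h}{\phi}$ vanishes almost everywhere only if $h=0$. Each $P\in\M$ then has a unique coefficient $a(P)$, and $\M$ is compact for the distance $\|a(P)-a(Q)\|$. Write
$$
m(P)=\mathbb E_P\,\phi,\qquad m_j(\theta)=m(P_{j,\theta}),\qquad
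\bar\phi=\frac1n\sum_{i=1}^n\phi(y_i),\qquad \ell_j(\theta)=\ip{a_j(\theta)}{\bar\phi}.
$$
The log-likelihood is $n\ell_j$, and $\KL(P,Q)=\ip{a(P)-a(Q)}{m(P)}$.

The letters $c,C$ denote positive constants independent of $n$, and $n$ is always taken large enough. An event is \emph{negligible} if its probability is $O(n^{-A})$ for every $A$, uniformly over the laws considered. By the Marcinkiewicz--Zygmund inequality in Hilbert space, every moment of $\sqrt n\|\bar\phi-m(P)\|$ is uniformly bounded. Hence, for any fixed $\kappa\in(0,1/4)$ and
$$
e_n=n^{-1/2+\kappa},
$$
the event $\|\bar\phi-m(P)\|>e_n$ is negligible. The following facts are routine.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] For $P,Q\in\M$, we have $\|m(P)-m(Q)\|\le C\|a(P)-a(Q)\|$ and $\|P^n-Q^n\|_{TV}\le C\sqrt n\,\|a(P)-a(Q)\|$.
\item[(ii)] On $\Theta_j$, $\ip{Da_j(\theta)}{m_j(\theta)}=0$, and $I_j(\theta)=-\ip{D^2a_j(\theta)}{m_j(\theta)}$ is Lipschitz and uniformly positive definite.
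\item[(iii)] If $\|\bar\phi-m_j(\theta^\circ)\|\le e$, then $|\hat\theta_j-\theta^\circ|\le Ce$. If also $e_n\le e\le1$, then $|\eta_j-\theta^\circ|\le Ce$ and $w_j\ge cn^{-d_j}\exp\{n\ell_j(\theta^\circ)\}$.
\item[(iv)] Fix $r>0$. If, in (iii), $\theta^\circ$ is at distance at least $r$ from $\partial\Theta_j$ and $e\ge e_n$ is below a constant depending on $r$, then $\hat\theta_j$ is interior, $|\eta_j-\hat\theta_j|\le C/n$, and
$$
\log w_j=n\ell_j(\hat\theta_j)-\frac{d_j}2\log\frac n{2\pi}+\log\pi_j(\hat\theta_j)-\frac12\log\det I_j(\hat\theta_j)+O(e).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound in (i) follows from $|p-q|\le(p+q)|\log(p/q)|$. It gives $\KL(P,Q)+\KL(Q,P)\le C\|a(P)-a(Q)\|^2$, and Pinsker's inequality gives the second bound. For interior $\theta$, (ii) states the first and second order conditions implied by (A2). They extend to the boundary by continuity.

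For (iii), (A2) gives
$$
\ell_j(\theta)-\ell_j(\theta^\circ)\le-c|\theta-\theta^\circ|^2+Ce|\theta-\theta^\circ|,
$$
which locates $\hat\theta_j$. Integration over $|\theta-\theta^\circ|\le1/n$ gives the bound on $w_j$. For $C'$ large, the posterior mass of $\{|\theta-\theta^\circ|>C'e\}$ is then at most $Cn^{d_j}\exp(-ne^2)\le e$. This locates the posterior mean.

In (iv), $\ell_j$ is uniformly strongly concave on a ball of fixed radius around $\theta^\circ$, with bounded third derivatives. Outside that ball, it is below its maximum by a fixed amount. Laplace's method thus applies uniformly, with errors $O(n^{-1/2})$ for $\log w_j$ and for the posterior mean of $\sqrt n(\theta-\hat\theta_j)$. Finally, $-D^2\ell_j(\hat\theta_j)=I_j(\hat\theta_j)+O(e)$.
\end{proof}

We will also use the Besicovitch maximal inequality (Mattila, 1995, Theorem 2.19). For finite Borel measures $\nu,\sigma$ on $\mathbb R^k$ and closed balls $\mathsf B(x,\epsilon)$,
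\begin{equation}\label{eq:max}
\nu\Big\{x:\ \sup_{\epsilon>0}\frac{\sigma(\mathsf B(x,\epsilon))}{\nu(\mathsf B(x,\epsilon))}>t\Big\}\le\frac{C_k\,\sigma(\mathbb R^k)}t\,.
\end{equation}

\section{The likelihood ratio and the two scores}\label{sec:euler}

For $\vt=(\theta_1,\theta_2)$, put $\lambda(\vt)=a_1(\theta_1)-a_2(\theta_2)$. By Lemma \ref{lem:basic}(iv), the part of $\log B$ that is not visibly a function of the estimators is the maximised log-likelihood ratio $n\ip{\lambda(\hat\vt)}{\bar\phi}$. What the estimators do tell us is that both scores vanish, that is, $\ip{D\lambda(\hat\vt)v}{\bar\phi}=0$ for all $v$. The next lemma shows that, when $\lambda$ is small, it is almost of the form $D\lambda\,v$. It is a vector-valued relative of the \L ojasiewicz gradient inequality.

\begin{lemma}\label{lem:euler}
There are $\alpha\in(0,1]$ and $\delta_*>0$ such that the following holds at every $\vt\in\Theta$ with $\delta=\|\lambda(\vt)\|\le\delta_*$.
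\begin{enumerate}
\item[(i)] Some vector $v$, parallel to every facet of $\Theta$ that contains $\vt$, satisfies
$$
|v|\le C\delta^\alpha,\qquad \|\lambda(\vt)-D\lambda(\vt)v\|\le C\delta^{1+\alpha}.
$$
\item[(ii)] Both Kullback--Leibler divergences between $P_{1,\theta_1}$ and $P_{2,\theta_2}$ are at least $c\delta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Hironaka's theorem in the following form (Bierstone and Milman, 1988, Section 4). If $f\not\equiv0$ is analytic on a connected open set $U$, there is a proper surjective analytic map $\psi$ from an analytic manifold onto $U$ such that $f\circ\psi$ is, in suitable coordinates centred at any given point, a monomial times a nonvanishing function. Every analytic factor of $f\circ\psi$ then has the same form.

Take $U\supset\Theta$, and let $f$ be the product of $\|\lambda\|^2$ and of the affine functions that define the facets of $\Theta$. In a chart with coordinates $u$, the nonnegative function $\|\lambda\circ\psi\|^2$ is $u^{2k}$ times a positive function, for some multi-index $k$. For each $h\in\Hs$, the analytic function $\ip{\lambda\circ\psi}{h}$ is thus $O(|u^k|)$, so its Taylor series contains only multiples of $u^k$. It follows that
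$$
\lambda\circ\psi(u)=u^k\,G(u),
$$
with $G$ analytic, $\Hs$-valued and nonvanishing. By properness, finitely many compact pieces of such charts cover $\psi^{-1}(\Theta)$. On them, $\|G\|$ is bounded below, and $G$, $\psi$ and their first derivatives are bounded.

Write $\vt=\psi(u)$ in one of these pieces. If $\delta_*$ is small, then $k\ne0$. Among the indices $i$ with $k_i>0$, choose one for which $|u_i|$ is smallest. Then $|u_i|^{|k|}\le|u^k|\le C\delta$. Set $v=u_i\,\partial_i\psi(u)/k_i$. By the chain rule,
$$
D\lambda(\vt)v=\frac{u_i}{k_i}\,\partial_i\{u^kG(u)\}=\lambda(\vt)+\frac{u_i}{k_i}\,u^k\,\partial_iG(u).
$$
This gives both bounds in (i), with $\alpha$ the smallest of the numbers $1/|k|$. If $g$ is the affine function of a facet, then $g\circ\psi$ is a monomial times a nonvanishing function. So $Dg(\vt)v=u_i\partial_i(g\circ\psi)/k_i$ is a multiple of $g(\vt)$, and it vanishes when $\vt$ is on that facet.

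For (ii), the directions $\lambda/\|\lambda\|=\pm G/\|G\|$ lie in a compact subset of the unit sphere of $\Hs$. The map $(P,h)\mapsto\mathbb E_P\ip{h}{\phi}^2$ is continuous, and positive for $h\neq0$. Hence $L=\ip{\lambda(\vt)}{\phi}$ satisfies $\mathbb E_PL^2\ge c\delta^2$ for all $P\in\M$. Taking expectations under $P_{1,\theta_1}$,
$$
\KL(P_{1,\theta_1},P_{2,\theta_2})=\mathbb E(e^{-L}-1+L)\ge\tfrac12\mathbb EL^2-\tfrac16\mathbb E|L|^3\ge c\delta^2-C\delta^3.
$$
The other divergence is handled in the same way, and it remains to decrease $\delta_*$.
\end{proof}

\section{The validity of ABC-MC with one more bit}\label{sec:main}

For $P$ in one model, let $\Delta(P)$ be its distance to the other model. A statistic $\beta(\by)\in\{1,2\}$ is a \emph{crude classifier} if, for each $j$ and each fixed $t>0$, the event $\beta\ne j$ is negligible over $\{P\in\M_j:\Delta(P)\ge t\}$.

No efficiency is required of $\beta$. For observations in $\mathbb R^p$, one may report the model that comes closer to the empirical distribution function in the uniform norm. Indeed, by compactness, the laws with $\Delta(P)\ge t$ stay at a positive distance from the other model in that norm. Simulated approximations of the model distribution functions will do, provided their uniform error tends to zero.

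An \emph{edge law} is a law that belongs to both models and has a boundary parameter in at least one of them. Given $K>0$, let $T_n$ denote truncation to $[-K\log n,K\log n]$.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let $S=(\eta_1,\eta_2,\beta)$, where $\beta$ is a crude classifier. There is $\gamma>0$, depending only on the models, such that for every $K>0$ and every compact $\K\subset\M$ without edge laws,
$$
\sup_{P\in\K}P^n\Big\{\sup_{0\le\epsilon\le1/n}\big|T_n(\log B^\epsilon)-T_n(\log B)\big|>n^{-\gamma}\Big\}\longrightarrow0.
$$
\end{theorem}

Thus $B^\epsilon/B\to1$ whenever the exact Bayes factor lies between two fixed powers of $n$. Otherwise, both factors decisively favour the same model. In all cases the ABC posterior probabilities are asymptotically exact. Because the statement is uniform, it covers contiguous alternatives, as well as those at distance of order $\sqrt{\log n/n}$, where the fit competes with the penalty for dimension.

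\begin{proof}
Take $\kappa=\alpha/25$ and $\gamma=\alpha/5$. Two small constants $\delta_1<\delta_0$ are fixed below. Call a dataset \emph{typical} for $P\in\M_j$ if $\|\bar\phi-m(P)\|\le e_n$ and, when $\Delta(P)\ge\delta_1$, also $\beta=j$. Being atypical for the generating law is a negligible event. The main claim is deterministic.

\smallskip
\noindent\emph{If $\by$ is typical for $P\in\K$, $\by'$ is typical for $P'\in\M$, and $|S(\by)-S(\by')|\le1/n$, then}
\begin{equation}\label{eq:pair}
|T_n(\log B(\by))-T_n(\log B(\by'))|\le n^{-\alpha/4}.
\end{equation}
Primes refer to $\by'$. Without loss of generality, $P\in\M_1$.

\medskip\noindent\emph{Step 1: the case $\Delta(P)\le\delta_0$.}
Let $\theta_1^\circ$ be the parameter of $P$, and $\theta_2^\circ$ that of a nearest law in $\M_2$. Since $\K$ is compact and has no edge law, there is $r>0$ such that, for all small $\delta_0$, both parameters are at distance at least $2r$ from the boundaries. We have $\|\bar\phi-m_j(\theta_j^\circ)\|\le C\delta_0$ for both $j$. By Lemma \ref{lem:basic}, for $\delta_0$ small, each $\hat\theta_j$ is at distance at least $r$ from the boundary, $|\eta-\hat\vt|\le C/n$, and
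$$
\delta:=\|\lambda(\hat\vt)\|\le C\delta_0\le\delta_*.
$$
The constants in this step do not depend on $\delta_0$.

Write $\hat m_j=m_j(\hat\theta_j)$. By Lemma \ref{lem:basic}(iii), $\|\bar\phi-\hat m_1\|\le Ce_n$. If $P'\in\M_i$, its parameter is within $Ce_n$ of $\eta_i'$, hence of $\hat\theta_i$, so $\|\bar\phi'-\hat m_i\|\le Ce_n$. Also $\|\hat m_1-\hat m_2\|\le C\delta$. The four vectors $\bar\phi,\bar\phi',\hat m_1,\hat m_2$ are therefore within $C(\delta+e_n)$ of one another.

Lemma \ref{lem:basic}(iv) now applies to both datasets and both models, with $\theta^\circ=\hat\theta_j$. It gives $|\hat\vt-\hat\vt'|\le C/n$. With $\Lambda=\ip{\lambda(\hat\vt)}{\bar\phi}$ and $\Lambda'=\ip{\lambda(\hat\vt')}{\bar\phi'}$, it also gives
\begin{equation}\label{eq:lap}
\log B(\by)=n\Lambda+O(\log n),\qquad
\log B(\by)-\log B(\by')=n(\Lambda-\Lambda')+O(\delta+e_n).
\end{equation}
Let $v$ be the vector of Lemma \ref{lem:euler} at $\hat\vt$. The points $\hat\vt$ and $\hat\vt'$ are critical for $\ip{\lambda(\cdot)}{\bar\phi}$ and $\ip{\lambda(\cdot)}{\bar\phi'}$ respectively. Hence
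$$
\ip{D\lambda(\hat\vt)v}{\bar\phi}=0,\qquad
\ip{D\lambda(\hat\vt)v}{\bar\phi'}=O(|v|/n),\qquad
\Lambda'=\ip{\lambda(\hat\vt)}{\bar\phi'}+O(n^{-2}).
$$
Subtracting,
$$
\Lambda-\Lambda'=\ip{\lambda(\hat\vt)-D\lambda(\hat\vt)v}{\bar\phi-\bar\phi'}+O(|v|/n+n^{-2}),
$$
so that
\begin{equation}\label{eq:key}
n|\Lambda-\Lambda'|\le C\delta^\alpha(n\delta^2+n\delta e_n+1)+C/n.
\end{equation}
If $\delta\le n^{-1/2+2\kappa}$, the right side is $O(n^{-\alpha/2+6\kappa})=o(n^{-\alpha/4})$, and \eqref{eq:pair} follows from \eqref{eq:lap}. If $\delta>n^{-1/2+2\kappa}$, Lemma \ref{lem:euler}(ii) gives
$$
\Lambda=\ip{\lambda(\hat\vt)}{\hat m_1}+O(\delta e_n)\ge c\delta^2.
$$
We fix $\delta_0$ so small that \eqref{eq:key} then implies $|\Lambda-\Lambda'|\le\Lambda/2$. Both log-Bayes factors exceed $cn^{4\kappa}$, and their truncations coincide.

\medskip\noindent\emph{Step 2: the case $\Delta(P)>\delta_0$.}
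We first show that $P'\in\M_1$. On the one hand, $\|\lambda(\eta)\|\ge\Delta(P)-Ce_n$. On the other hand, if $\Delta(P')<\delta_1$, then Lemma \ref{lem:basic}(iii), applied in both models, gives $\|\lambda(\eta')\|\le C\delta_1$. Since $|\eta-\eta'|\le1/n$, this is impossible when $\delta_1$ is a small enough multiple of $\delta_0$. So $\Delta(P')\ge\delta_1$, and the classifier is correct on both datasets. As $\beta'=\beta$, we obtain $P'\in\M_1$.

The parameters of $P$ and $P'$ are then both within $Ce_n$ of $\eta_1$. Thus $\bar\phi$ and $\bar\phi'$ are both within $Ce_n$ of $m(P)$. Bound $w_1$ from below by Lemma \ref{lem:basic}(iii), and $w_2$ from above by the maximal likelihood. For both datasets,
\begin{equation}\label{eq:far}
\log B\ge n\min_{Q\in\M_2}\KL(P,Q)-Cne_n\ge cn,
\end{equation}
by compactness of $\{P\in\M_1:\Delta(P)\ge\delta_0\}$. This completes the proof of \eqref{eq:pair}.

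\medskip\noindent\emph{Step 3: averaging over accepted datasets.}
Let $\nu$ be the law of $S(\by')$ for one draw of the sampler, and $\sigma$ its restriction to atypical draws. Let $E$ be the set of datasets $\by$ for which
$$
\sigma(\mathsf B(S(\by),\epsilon))>n^{-K-1}\,\nu(\mathsf B(S(\by),\epsilon))\quad\text{for some }\epsilon>0.
$$
By \eqref{eq:max}, the prior predictive probability $\mathbb P(E)$ is $O(n^{-A})$ for every $A$. The parameters within $1/n$ of a given $\theta\in\Theta_j$ have prior mass at least $cn^{-d_j}$. Lemma \ref{lem:basic}(i) therefore gives, uniformly in $\theta$,
$$
P_{j,\theta}^n(E)\le Cn^{d_j}\,\mathbb P(E)+Cn^{-1/2}\longrightarrow0.
$$

Let $\by\notin E$ be typical for $P\in\K$, and let $0<\epsilon\le1/n$. With $p(t)=e^t/(1+e^t)$, the ABC probability $p(\log B^\epsilon(\by))$ of model 1 is the mean of $p(\log B(\by'))$ over the accepted draws. Put $t=T_n(\log B(\by))-n^{-\alpha/4}$. If $t>-K\log n$, then \eqref{eq:pair} gives $\log B(\by')\ge t$ for every typical accepted draw, whence
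$$
p(\log B^\epsilon(\by))\ge p(t)-n^{-K-1}.
$$
The derivative of $p$ is at least $cn^{-K}$ on $[t-1,t]$, so $T_n(\log B^\epsilon(\by))\ge t-C/n$. This last inequality is trivial if $t\le-K\log n$. The upper bound is symmetric, and $\epsilon=0$ follows by taking limits.
\end{proof}

The proof also produces the correction that ABC implicitly applies. When $\delta\le n^{-1/2+2\kappa}$ in Step 1, the maximised log-likelihood ratio is
$$
n\Lambda=n\ip{\lambda(\hat\vt)-D\lambda(\hat\vt)v}{m_1(\hat\theta_1)}+o(1),
$$
whichever model is true, and the leading term involves the data only through the two estimates.

\section{The difficulty at blind pairs}\label{sec:blind}

We now remove the classifier. To give each estimator a limit under the rival model, we strengthen (A2).

\begin{itemize}
\item[(A3)] There is $c>0$ such that, for every $P\in\M$ and each $j$, some $b_j(P)\in\Theta_j$ satisfies
$$
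\KL(P,P_{j,\theta})-\KL(P,P_{j,b_j(P)})\ge c|\theta-b_j(P)|^2\qquad(\theta\in\Theta_j).
$$
\end{itemize}

This holds in particular when the expected log-likelihoods are uniformly strongly concave. The proof of Lemma \ref{lem:basic}(iii) applies with $m(P)$ and $b_j(P)$ in place of $m_j(\theta^\circ)$ and $\theta^\circ$. So, with $b=(b_1,b_2)$,
\begin{equation}\label{eq:bind}
|\hat\vt-b(P)|\le C\|\bar\phi-m(P)\|,\qquad
|\eta-b(P)|\le Ce_n\ \text{ if }\ \|\bar\phi-m(P)\|\le e_n.
\end{equation}
Replacing $\bar\phi$ with $m(Q)$ in the same argument shows that $b$ is Lipschitz.

A \emph{blind pair} consists of two distinct laws $P_1\in\M_1$ and $P_2\in\M_2$ with $b(P_1)=b(P_2)$. We identify it with its parameter $\vt^*=(\theta_1^*,\theta_2^*)$, which is the common value of $b$. Each law is the best fit to the other, so neither belongs to both models.

At very small tolerances, the digits of an estimator computed from discrete data may encode the whole empirical distribution. A negative result in that range therefore needs a smoothness condition. Let $s(y,\vt)\in\mathbb R^{d_1+d_2}$ be the concatenated score.

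\begin{itemize}
\item[(N)] The point $\vt^*$ is interior. Under each of $P_1$ and $P_2$, there are an integer $q$, a constant $c>0$ and a ball such that, for all $\vt$ near $\vt^*$, the law of $\sum_{i=1}^qs(y_i,\vt)$ is at least $c$ times the uniform law on that ball.
\end{itemize}

\begin{theorem}\label{thm:blind}
Assume (A1)--(A3), and let $S=(\eta_1,\eta_2)$.
\begin{enumerate}
\item[(a)] The conclusion of Theorem \ref{thm:main} holds if $\K$ contains no edge law and no member of a blind pair.
\item[(b)] Let the data come from either member of a blind pair, and fix $\rho\in(0,1/2)$. With probability tending to one, the exact Bayes factor favours the true model by at least $e^{cn}$, whereas
$$
c\,\epsilon^{d_1-d_2}\le B^\epsilon\le C\,\epsilon^{d_1-d_2}\qquad\text{for all }\epsilon\in[n^{-\rho},1].
$$
\item[(c)] If the pair satisfies (N) and $\eta=\hat\vt$, then under either member
$$
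\sup_{0\le\epsilon\le n^{-1/2}}\Big|\log B^\epsilon-\frac{d_2-d_1}2\log n\Big|=O_P(1).
$$
\end{enumerate}
\end{theorem}

At a blind pair and for vanishing tolerances in these ranges, ABC thus selects the smaller model whether or not it is true, and stays undecided if the dimensions are equal. The rate in (c) at $\epsilon=0$ is the one found by Marin et al.\ (2014) for two models compatible with the summary. They assume a domination property of the law of the summary, which we derive here from (N).

\begin{proof}
(a) The classifier was used only in Step 2 above, to show that $P'\in\M_1$. The compact sets $b(\{P\in\K\cap\M_1:\Delta(P)\ge\delta_0\})$ and $b(\M_2)$ are now disjoint. Since $|b(P)-b(P')|\le Ce_n$ by \eqref{eq:bind}, we again obtain $P'\in\M_1$.

\smallskip
(b) The statement on $B$ is \eqref{eq:far}. Choose $\kappa<1/2-\rho$, so that $e_n=o(\epsilon)$. Outside negligible events, the observed summary is within $Ce_n$ of $\vt^*$, and a summary simulated from $P_{j,\theta}$ is within $Ce_n$ of $b(P_{j,\theta})$. Moreover,
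$$
|\theta-\theta_j^*|\le|b(P_{j,\theta})-\vt^*|\le C|\theta-\theta_j^*|.
$$
The acceptance probability of model $j$ is therefore between $c\epsilon^{d_j}$ and $C\epsilon^{d_j}$.

\smallskip
(c) We first prove that, under $P\in\{P_1,P_2\}$, the vector $H_n=\sqrt n(\hat\vt-\vt^*)$ converges in total variation to a nondegenerate normal law. As in Skovgaard (1990), we read the density of the estimator from that of the score. At $\vt^*$, the score has mean zero and a covariance $\Sigma$, which is nonsingular by (N). Its mean derivative $-J$ is negative definite by (A3).

Fix $h$ and put $U_n=n^{-1/2}\sum_is(y_i,\vt^*+h/\sqrt n)$. The contribution to $U_n$ of each half of the sample converges weakly to $\mathcal N(-Jh/2,\Sigma/2)$, whose density we call $g$. This convergence also holds in total variation. Indeed, by (N), the contribution can be coupled, with probability tending to one, to the sum of two independent terms: a centred and normalised sum of $\lfloor c'n\rfloor$ iid uniform vectors, for some $c'>0$, and a tight remainder. The first term converges in total variation to a normal law, and convolution with that law turns weak convergence along subsequences into convergence in total variation.

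Restrict each half to the event that its mean of $\phi$ is within $n^{-1/4}$ of $m(P)$. The two restricted laws dominate densities that are bounded by $g$ and tend to $g$ in $L^1$. On the intersection $\Omega_n$ of the two events, the law of $U_n$ therefore dominates a density that tends uniformly to $g*g$. On $\Omega_n$, \eqref{eq:bind} shows that $\hat\vt$ is interior and close to $\vt^*$, and Taylor's formula gives $U_n=(J+o(1))(H_n-h)$, uniformly. For all $t>0$, then,
$$
P^n\{|J(H_n-h)|\le t\}\ge P^n\{\Omega_n,\ |U_n|\le(1-o(1))t\}.
$$
Let $t\downarrow0$ and apply Lebesgue's differentiation theorem. For almost every $h$, the density $f_n$ of the absolutely continuous part of the law of $H_n$ satisfies $\liminf f_n(h)\ge(\det J)\,(g*g)(0)$. The right side is the density of $\mathcal N(0,J^{-1}\Sigma J^{-1})$ at $h$. Scheff\'e's argument gives convergence in total variation. Call the two limits $\Gamma_1$ and $\Gamma_2$.

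Now let $\nu_0$ be the law of $H_n$ under the truth, $\Gamma_0\in\{\Gamma_1,\Gamma_2\}$ its limit, and $\nu_j$ the law of $H_n$ under the prior predictive of model $j$. It suffices to show that $n^{d_j/2}\nu_j(\mathsf B)/\nu_0(\mathsf B)$ is bounded above and below in probability, uniformly over balls $\mathsf B$ of radius at most one centred at the observed $H_n$.

For the upper bound, these balls lie in $\mathsf B(0,R)$ with high probability when $R$ is large. Under $P_{j,\theta}$, $\sqrt n|\hat\theta_j-\theta|$ has a bounded moment of order $d_j+1$. Hence
$$
\nu_j(\mathsf B(0,R))\le C_R\int\big(1+\sqrt n|\theta-\theta_j^*|\big)^{-d_j-1}\,\mathrm d\theta\le C_R'\,n^{-d_j/2},
$$
and we apply \eqref{eq:max} to the restriction of $\nu_j$ to $\mathsf B(0,R)$.

For the lower bound, fix $\zeta>0$. Since $\Gamma_0\ll\Gamma_j$, there is $c_1\in(0,1)$ such that $(c_1\Gamma_0-\Gamma_j)^+$ has mass at most $c_1\zeta$. Let $\nu'$ be the law of $H_n$ when the prior of model $j$ is conditioned on $|\theta-\theta_j^*|\le c_2/\sqrt n$. For $c_2$ small, Lemma \ref{lem:basic}(i) gives $\|\nu'-\Gamma_j\|_{TV}\le c_1\zeta$. So $(c_1\nu_0-\nu')^+$ has mass at most $3c_1\zeta$. By \eqref{eq:max}, outside an event of probability $C\zeta$, we have $\nu'(\mathsf B)\ge c_1\nu_0(\mathsf B)/2$ for all the balls considered. We conclude with $\nu_j\ge c(c_2/\sqrt n)^{d_j}\nu'$.
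\end{proof}

\section{Counting blind pairs}\label{sec:index}

One might hope that blind pairs are accidents of simple examples. In fact, the topology of the intersection can force them to exist. Consider the continuous map of $\Theta$ into itself defined by
$$
\Phi(\theta_1,\theta_2)=\big(b_1(P_{2,\theta_2}),\,b_2(P_{1,\theta_1})\big).
$$
Its fixed points are the blind pairs and the points of $Z=\{\vt\in\Theta:\lambda(\vt)=0\}$. The set $Z$ is homeomorphic to $\M_1\cap\M_2$.

We use the fixed point index on compact polyhedra (Brown, 1971). It is local, additive, and invariant under homotopies with no fixed point on the boundary of the region considered. The total index of a map is its Lefschetz number. A nonzero index implies a fixed point, and a nondegenerate interior fixed point has index $\operatorname{sign}\det(I-D\Phi)$.

\begin{theorem}\label{thm:index}
Under (A1)--(A3), the blind pairs form a compact set, of total index
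$$
1-\chi(\M_1\cap\M_2),
$$
where $\chi$ is the Euler characteristic and $\chi(\emptyset)=0$. Blind pairs therefore exist whenever $\chi\neq1$. If they are all interior and nondegenerate, there are at least $|1-\chi|$ of them.
\end{theorem}

\begin{proof}
Since $\Theta$ is convex, the total index of $\Phi$ is one. This settles the case $Z=\emptyset$. Otherwise, we must show that $Z$ is isolated among the fixed points and has index $\chi(Z)$. Put $F=\|\lambda\|^2$ and $N=\{\vt\in\Theta:F(\vt)\le t\}$, with $t>0$ small. Define the vector field
$$
W(\vt)=\big(\ip{Da_1(\theta_1)}{m_2(\theta_2)},\ \ip{Da_2(\theta_2)}{m_1(\theta_1)}\big).
$$
By Lemma \ref{lem:basic}(ii), for every $v$,
\begin{equation}\label{eq:W}
W(\vt)\cdot v=-\ip{D\lambda(\vt)v}{m_1(\theta_1)-m_2(\theta_2)}.
\end{equation}
Let $\vt\in N\setminus Z$, let $\delta=\|\lambda(\vt)\|$, and take $v$ from Lemma \ref{lem:euler}. The product $\ip{\lambda}{m_1-m_2}$ is the sum of the two Kullback--Leibler divergences. So, for $t$ small,
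$$
W\cdot v\le-c\delta^2+C\delta^{2+\alpha}<0,\qquad
-\nabla F\cdot v=-2\delta^2+O(\delta^{2+\alpha})<0.
$$
The normal cone of $\Theta$ at $\vt$ is orthogonal to $v$. Hence
\begin{equation}\label{eq:cone}
\text{no convex combination of $W(\vt)$ and $-\nabla F(\vt)$ lies in the normal cone at $\vt$.}
\end{equation}
At a fixed point of $\Phi$, the optimality conditions put $W$ in the normal cone. Thus $N\setminus Z$ contains no fixed point, and the blind pairs form a compact set.

Let $\Pi$ be the Euclidean projection on $\Theta$, and let $\tau>0$. We deform $\Phi$ successively into
$$
\Psi(\vt)=\Pi(\vt+\tau W(\vt))\qquad\text{and}\qquad G_\tau(\vt)=\Pi(\vt-\tau\nabla F(\vt)).
$$
Let again $\vt\in N\setminus Z$. Since $b$ is Lipschitz, $|\Phi(\vt)-\vt|\le C\delta$. For $t$ small, Lemma \ref{lem:basic}(ii) shows that $\ip{a_1(\cdot)}{m_2(\theta_2)}$ is concave on the segment from $\theta_1$ to its maximiser. The same holds with the models exchanged. Concavity and (A3) give
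$$
W\cdot(\Phi(\vt)-\vt)\ge c|\Phi(\vt)-\vt|^2>0.
$$
By the projection inequality and \eqref{eq:cone}, also $W\cdot(\Psi(\vt)-\vt)\ge|\Psi(\vt)-\vt|^2/\tau>0$. So the linear homotopy from $\Phi$ to $\Psi$ has no fixed point in $N\setminus Z$. By \eqref{eq:cone}, neither has the homotopy from $\Psi$ to $G_\tau$ that interpolates between $W$ and $-\nabla F$ inside $\Pi$.

When $1/\tau$ exceeds the Lipschitz constant of $\nabla F$, a projected gradient step does not increase $F$. Then $G_\tau$ maps $N$ into itself, and letting $\tau\downarrow0$ deforms it within $N$ to the identity. The compact semianalytic set $N$ is triangulable, and it is a neighbourhood of $Z$ in $\Theta$. The index of $Z$ is therefore the Lefschetz number of the identity of $N$, which is $\chi(N)$.

Finally, by Hardt's triviality theorem, $N\setminus Z$ is subanalytically homeomorphic to $\{F=t\}\times(0,t]$ for small $t$. This product contributes zero to the additive Euler characteristic, so $\chi(N)=\chi(Z)$. For triangulation, triviality and additivity, see van den Dries (1998, Chapters 4, 8 and 9), applied to the o-minimal structure of restricted analytic functions.
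\end{proof}

The equality between the index of an attracting set and its Euler characteristic is familiar in game theory (Demichelis and Ritzberger, 2003). The point here is that Lemma \ref{lem:euler} reduces the problem to that situation, however singular the intersection may be.

\section{Illustrations}\label{sec:examples}

\subsection{Gibbs random fields and the earlier counterexamples}

Consider two minimal exponential families in their natural parameters, and suppose that they share a law, corresponding to $\vt_0\in Z$. Independent replicates of Gibbs random fields on a finite graph are an example, when both parameter sets contain zero. The set $Z$ is convex, so $\chi=1$. There is in fact no blind pair. For $v=\vt-\vt_0$, the functions $\ip{D\lambda(\vt)v}{\phi}$ and $\ip{\lambda(\vt)}{\phi}$ differ by a constant. By \eqref{eq:W}, $-W\cdot v$ is then the sum of the two Kullback--Leibler divergences. At a fixed point of $\Phi$ we have $W\cdot v\ge0$, so the two laws coincide.

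Robert, Marin and Pillai (2011) compare a Poisson with a geometric model, and two normal models with different known variances. Restrict the means to a common compact interval. In both cases the models are disjoint, so Theorem \ref{thm:index} requires a blind pair. Here every pair of laws with equal means is blind. The theorem shows that no other choice of disjoint models satisfying (A1)--(A3), exponential or not, can remove all blind pairs.

\subsection{A normal illustration with two crossings}

Let the observations be normal in $\mathbb R^3$ with identity covariance. Their mean is $(\theta,0,0)$ in model 1 and
$$
\big(\theta,\ \omega(1-\theta^2),\ \omega\theta(1-\theta^2)\big)
$$
in model 2, with $|\theta|\le2$. For small $\omega>0$, the expected log-likelihoods are strongly concave, so (A3) holds. The models cross at $\theta=\pm1$, hence $\chi=2$ and the blind pairs have total index $-1$.

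The fixed points of $\Phi$ are the pairs $(\theta,\theta)$ with $\theta$ critical for $(1-\theta^2)^2(1+\theta^2)$, so the only blind pair is $(0,0)$. It satisfies (N), because the tangent vectors $(1,0,0)$ and $(1,0,\omega)$ are independent. With the two maximum likelihood estimators as summary and $\epsilon\le1/n$, the ABC posterior probabilities are thus asymptotically exact at every true $\theta\ne0$. At $\theta=0$, the ABC log-Bayes factor is bounded in probability, while the exact one is of order $n$.

\subsection{A normal illustration with a tangency}

For estimation, tolerances $o(n^{-1/2})$ are small enough (Frazier et al., 2018). In Theorem \ref{thm:main}, by contrast, $1/n$ cannot be replaced with $n^{-\rho}$ for any $\rho\in(1/2,1)$.

Take normal observations in $\mathbb R^2$ with identity covariance and mean $(\theta,0)$ or $(\theta,\theta^q)$, where $\theta$ is uniform on $[-1,1]$. Write $(\bar u,\bar w)$ for the sample mean. Use the maximum likelihood estimators and the crude classifier that reports model 2 when $|\bar w|>1/\log n$. Near the origin,
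$$
\hat\theta_1=\bar u,\qquad \hat\theta_2-\hat\theta_1=q\,\hat\theta_2^{\,q-1}(\bar w-\hat\theta_2^{\,q}).
$$
Let the truth be model 2 with parameter $t_n=n^{-1/(2q+1)}$. The exact log-Bayes factor is of order $-nt_n^{2q}=-n^{1/(2q+1)}$.

Choose $q$ with $(2q-1)/(2q+1)>\rho$, and set $\epsilon=n^{-\rho}$. Outside a negligible event, any dataset from either model with $|\bar u|\le3t_n$ has $\beta=1$ and $|\hat\theta_2-\hat\theta_1|\le Ct_n^{2q-1}=o(\epsilon)$. Acceptance then amounts to $\sqrt2\,|\bar u'-\bar u|\le(1+o(1))\epsilon$. Under both models, the prior predictive density of $\bar u'$ tends to $1/2$ uniformly near zero. Hence $B^\epsilon\to1$ in probability, although $B\to0$. At tolerance $1/n$, Theorem \ref{thm:main} shows that the same summary gives the right answer, even though the classifier is wrong on these data.

\section{Conclusion}\label{sec:end}

For two regular analytic models, insufficiency does not widen the gap in the way that the first counterexamples suggested. Where the models are close, and away from edge laws, the two estimators determine the Bayes factor throughout its polynomial range. Where they are far apart, any crude classifier supplies what is missing. Under (A3), that classifier matters only near blind pairs, which must exist unless the intersection has Euler characteristic one.

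These results have limits. They concern iid data from one of the two models, and they do not cover singular models such as overfitted mixtures. They say nothing about the size of a Bayes factor beyond the truncation, and they leave Monte Carlo error aside. The summaries are the ideal ones, which in a likelihood-free problem can only be approximated. Finally, blind pairs may have prior probability zero, and they may lie on the boundary, in which case we establish the failure of ABC only for the tolerances of Theorem \ref{thm:blind}(b).

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Bierstone, E. and Milman, P.D. (1988). Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67, 5--42.
\item Brown, R.F. (1971). \emph{The Lefschetz Fixed Point Theorem}. Scott, Foresman.
\item Cox, D.R. (1961). Tests of separate families of hypotheses. \emph{Proc. Fourth Berkeley Symp.} 1, 105--123.
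\item Demichelis, S. and Ritzberger, K. (2003). From evolutionary to strategic stability. \emph{J. Economic Theory} 113, 51--75.
\item Didelot, X., Everitt, R.G., Johansen, A.M. and Lawson, D.J. (2011). Likelihood-free estimation of model evidence. \emph{Bayesian Analysis} 6, 49--76.
\item van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\item Fearnhead, P. and Prangle, D. (2012). Constructing summary statistics for approximate Bayesian computation: semi-automatic approximate Bayesian computation. \emph{J. Roy. Statist. Soc. B} 74, 419--474.
\item Frazier, D.T., Martin, G.M., Robert, C.P. and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. \emph{Biometrika} 105, 593--607.
\item Gouri\'eroux, C. and Monfort, A. (1995). Testing, encompassing, and simulating dynamic econometric models. \emph{Econometric Theory} 11, 195--228.
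\item Grelaud, A., Robert, C.P., Marin, J.-M., Rodolphe, F. and Taly, J.-F. (2009). ABC likelihood-free methods for model choice in Gibbs random fields. \emph{Bayesian Analysis} 4, 317--336.
\item Li, W. and Fearnhead, P. (2018). On the asymptotic efficiency of approximate Bayesian computation estimators. \emph{Biometrika} 105, 285--299.
\item Marin, J.-M., Pillai, N.S., Robert, C.P. and Rousseau, J. (2014). Relevant statistics for Bayesian model choice. \emph{J. Roy. Statist. Soc. B} 76, 833--859.
\item Mattila, P. (1995). \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.
\item Mizon, G.E. and Richard, J.-F. (1986). The encompassing principle and its application to testing non-nested hypotheses. \emph{Econometrica} 54, 657--678.
\item Prangle, D., Fearnhead, P., Cox, M.P., Biggs, P.J. and French, N.P. (2014). Semi-automatic selection of summary statistics for ABC model choice. \emph{Stat. Appl. Genet. Mol. Biol.} 13, 67--82.
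\item Pudlo, P., Marin, J.-M., Estoup, A., Cornuet, J.-M., Gautier, M. and Robert, C.P. (2016). Reliable ABC model choice via random forests. \emph{Bioinformatics} 32, 859--866.
\item Robert, C.P., Cornuet, J.-M., Marin, J.-M. and Pillai, N.S. (2011). Lack of confidence in approximate Bayesian computation model choice. \emph{Proc. Natl. Acad. Sci. USA} 108, 15112--15117.
\item Robert, C.P., Marin, J.-M. and Pillai, N.S. (2011). Why approximate Bayesian computational (ABC) methods cannot handle model choice problems. arXiv:1101.5091.
\item Skovgaard, I.M. (1990). On the density of minimum contrast estimators. \emph{Ann. Statist.} 18, 779--789.
\item Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.
\end{list}

\end{document}
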